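\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rf}{\mathbf{r}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the Continuous Limit of Asymmetric Kernels on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the small bandwidth expansion on which Perrault-Joncas and Meil\u{a} base their embedding of directed graphs. We give a short, self-contained proof. An explicit change of variables turns the ambient distance from a point of the manifold into the Euclidean norm, exactly, and leaves the metric flat to first order. The expansion then follows from Taylor's formula in $\RR^d$ and the product rule. The proof uses no geodesics, no curvature expansions and no derivatives of the kernel, so it also covers discontinuous kernels and kernels with polynomial tails.
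\end{abstract}

\section{Motivation}
\label{sec:intro}

Spectral embedding methods rest on the fact that averaging a function against a narrow kernel on a manifold reveals its Laplacian. For symmetric kernels, and hence for undirected graphs, the standard form of this fact is the expansion of Coifman and Lafon \cite[Lemma 8]{CL}. Perrault-Joncas and Meil\u{a} \cite[Theorem 1]{PM} extended it to kernels whose asymmetry comes from a vector field. That theorem underlies their algorithm for directed graphs.

The statement is simple, but its proofs take work, already in the symmetric case \cite{CL,HAL,SWW,BP}. The kernel is radial in the ambient space, yet it is only approximately radial in tangent or geodesic coordinates. The discrepancy contributes at the same order as the Laplacian. One must therefore expand the squared distance to fourth order, carry this expansion through the kernel, and control the resulting errors.

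We use coordinates in which there is no discrepancy. The idea is the one behind the Morse lemma proof of Laplace's method. What makes it effective here is that, for a submanifold, the Morse coordinates have a one-line formula and differ from tangent coordinates only at third order. The Laplace--Beltrami operator can then be read off with no further calculation.

Section \ref{sec:model} fixes the model, and Section \ref{sec:limit} states the theorem and interprets its terms. Section \ref{sec:discussion} compares the argument with earlier ones and credits its ingredients. The complete proof is Appendix \ref{app:proof}. Appendix \ref{app:extra} adds two refinements which the theorem does not need.

\section{Model and Problem Definition}
\label{sec:model}

Let $\M\subset\RR^N$ be a compact, smooth, embedded submanifold without boundary, of dimension $d\ge 1$. We write $dy$, $\nabla$ and $\Delta$ for its induced volume, gradient and Laplace--Beltrami operator, and $\Delta_0=\sum_i\partial_i^2$ for the Laplacian of $\RR^d$. The problem is to expand $\int_\M k_\epsilon(x,y)f(y)\,dy$ to first order in the bandwidth $\epsilon>0$, for the following kernel.

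\subsection{The Kernel}
\label{sec:kernel}

As in \cite{PM}, the affinity from $x$ to $y$ is
\begin{equation}\label{eq:kernel}
k_\epsilon(x,y)=\Big(1+\tfrac12\,\rf(x,y)\cdot(y-x)\Big)h_\epsilon(x,y),
\qquad
h_\epsilon(x,y)=\frac{h(|y-x|^2/\epsilon)}{\epsilon^{d/2}} .
\end{equation}
The field $\rf:\M\times\M\to\RR^N$ is smooth and satisfies $\rf(x,y)=\rf(y,x)$. It need not be tangent to $\M$. The profile $h:[0,\infty)\to[0,\infty)$ is any Borel function such that
\begin{enumerate}
\item $\int_{\RR^d}(1+|w|^2)\,h(|w|^2)\,dw<\infty$; \label{it:moment}
\item $s^{1+d/2}\,h(s)\to0$ as $s\to\infty$. \label{it:tail}
\end{enumerate}
These conditions hold for the Gaussian profile of \cite{PM}. They also hold for the exponentially decaying and the compactly supported profiles of \cite{CL,THJ}. Put
\[
m_0=\int_{\RR^d}h(|w|^2)\,dw,\qquad m_2=\int_{\RR^d}w_1^2\,h(|w|^2)\,dw .
\]

\subsection{The Vector Field on the Diagonal}

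In formulas at a point $x$, the symbol $\rf$ means $\rf(x,x)$. Following the appendix of \cite{PM}, the divergence acts on one argument of $\rf$, with the other held fixed:
\begin{equation}\label{eq:div}
\nabla\cdot\rf=\sum_{i=1}^d e_i\cdot\partial_{e_i}\big[\rf(x,\cdot)\big](x),
\end{equation}
where $e_1,\dots,e_d$ is an orthonormal basis of $T_x\M$.\footnote{By symmetry, the divergence of $x\mapsto\rf(x,x)$ is twice \eqref{eq:div}. If $\nabla\cdot\rf$ is read in that sense, Theorem \ref{thm:main} holds with the quantity \eqref{eq:div} subtracted from $c$.}
Finally, $H(x)\in\RR^N$ is the mean curvature vector, that is, the value at $x$ of $\Delta$ applied to each component of the inclusion $\M\to\RR^N$.

\section{Continuous Limit of the Kernel Operator}
\label{sec:limit}

We can now state the result, which is Theorem 1 of \cite{PM} with the function $c$ made explicit.

\begin{theorem}\label{thm:main}
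There is a function $\omega$, depending only on $\M\subset\RR^N$, with the following property. For every kernel as in Section \ref{sec:kernel}, every $f\in C^2(\M)$ and every $x\in\M$, as $\epsilon\to0$,
\begin{equation}\label{eq:main}
\int_\M k_\epsilon(x,y)f(y)\,dy=m_0f(x)+\epsilon\,g(f,x)+o(\epsilon),
\end{equation}
where
\begin{equation}\label{eq:g}
g(f,x)=\frac{m_2}{2}\big(\omega f+\Delta f+\rf\cdot\nabla f+f\,\nabla\cdot\rf+cf\big)(x),
\qquad c=\tfrac12\,\rf\cdot H .
\end{equation}
\end{theorem}

The limit of the associated random walk is a direct consequence.

\begin{corollary}\label{cor:walk}
Let $m_0>0$, let $p=e^{-U}$ be a sampling density with $U\in C^2(\M)$, and set
\[
T_\epsilon\psi(x)=\frac{\int_\M k_\epsilon(x,y)p(y)\psi(y)\,dy}{\int_\M k_\epsilon(x,y)p(y)\,dy}.
\]
Then for $\psi\in C^2(\M)$,
\[
\lim_{\epsilon\to0}\frac{T_\epsilon\psi-\psi}{\epsilon}
=\frac{m_2}{2m_0}\big(\Delta\psi-2\nabla U\cdot\nabla\psi+\rf\cdot\nabla\psi\big).
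\]
\end{corollary}

Indeed, by \eqref{eq:main} the limit is $[g(p\psi,\cdot)-\psi\,g(p,\cdot)]/(m_0p)$, and the product rule gives the formula.\footnote{The corollary printed in \cite{PM} retains terms of order zero. These cancel, as they must because $T_\epsilon1=1$.}

Each term of \eqref{eq:g} has a plain origin in the proof. The function $\omega$ is the flat Laplacian of the volume density in our coordinates. The other four terms together are the Laplacian of the single function
\[
y\mapsto\big(1+\tfrac12\rf(x,y)\cdot(y-x)\big)f(y)
\]
at $y=x$. Since $H$ is normal to $\M$, the coefficient $c$ sees only the normal component of $\rf$. In particular it vanishes for tangential fields, a property used in \cite{PM}.

The same coordinates give two facts which are not asserted in \cite{PM}. Let $B$ be the second fundamental form of $\M$ at $x$, and $|B|^2=\sum_{i,j}|B(e_i,e_j)|^2$.

\begin{proposition}\label{prop:extra}
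The remainder in \eqref{eq:main} is $o(\epsilon)$ uniformly in $x\in\M$, and $\omega=\frac12|B|^2-\frac14|H|^2$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

The proof in \cite{PM} builds on Appendix B of \cite{CL}, as do later treatments of asymmetric kernels \cite{BS,SJGS}. It uses both geodesic and tangent coordinates, and it imports expansions for the change between them, for the distance and for the volume element. It then expands $h$, $\rf$ and $f$, and multiplies the series.

A second line of work treats the symmetric case in geodesic coordinates alone \cite{SWW,HAL,LL,BP}. It relies on the fourth order comparison of chords with arcs and on the expansion of the Riemannian volume, and it must still estimate the effect of the perturbed distance on the kernel. Within this line, Bae and Polonik \cite[Theorem 3.5]{BP} obtain the uniform $o(\epsilon)$ remainder for $C^2$ functions and the Gaussian kernel. Ting, Huang and Jordan \cite{THJ} allow non-smooth profiles of bounded variation and compact support, by analyzing indicator kernels and superposing them.

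Appendix \ref{app:proof} removes the step these proofs share, the approximation of the kernel. With it go the fourth order distance expansion, the geodesics, and all regularity assumptions on $h$. What remains is the exact identity \eqref{eq:exact} and one second order Taylor expansion under the integral. The symmetric expansion is proved along the way, not quoted. Beyond calculus, the only tools are the inverse function theorem and dominated convergence.

The ingredients have precedents. Reducing an integral to a standard form by the Morse lemma is the classical route to Laplace's approximation; see the introduction of \cite{Kirwin}. The integral formula for $A$ and the matrix square root in \eqref{eq:u} are borrowed from standard proofs of that lemma \cite{Milnor,Palais}. The closest argument we know for graph Laplacians is that of Bandeira, Singer and Strohmer \cite[Section 11.2.4]{BSS}. They treat a curve, expand the chord in terms of arc length, and then take the chord as the variable of integration. For $d=1$ our coordinate is the signed chord. That $k_\epsilon$ is a weight times a radial kernel is noted in \cite{PM}, in the comparison with \cite{THJ}, although the proof there does not use it. The value of $\omega$ is also known \cite{KP,SWW,HAL,LL}.

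Our contribution is the resulting proof. It rests on the observation that the chart \eqref{eq:u}, in every dimension and codimension, both makes the kernel exactly radial and computes $\Delta$ at its center.

\appendix

\section{Proof of the expansion \eqref{eq:main}}
\label{app:proof}

Fix $x\in\M$. After a rigid motion, $x=0$ and $T_x\M=\RR^d\times\{0\}$, with standard basis $e_1,\dots,e_d$.

\paragraph{Step 1: coordinates that preserve the distance to $x$.}
Near $x$, the manifold is a smooth graph $y=(v,\gamma(v))$ with $\gamma(0)=0$ and $D\gamma(0)=0$. The smooth matrix function $A(v)=\int_0^1D\gamma(tv)\,dt$ satisfies $\gamma(v)=A(v)v$ and $A(v)=O(|v|)$. Define
\begin{equation}\label{eq:u}
u=\big(I+A(v)^TA(v)\big)^{1/2}\,v .
\end{equation}
For small $v$ the symmetric square root is given by the binomial series. Thus $u$ is smooth in $v$, and
\[
|u|^2=|v|^2+|A(v)v|^2=|y|^2,\qquad u=v+O(|v|^3).
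\]
By the inverse function theorem, $u$ is a coordinate system near $x$. The corresponding parametrization $y=\varphi(u)$ satisfies
\begin{equation}\label{eq:chart}
|\varphi(u)|=|u|,\qquad \varphi(u)=\big(u+O(|u|^3),\;O(|u|^2)\big).
\end{equation}
Since $\varphi$ is smooth, the second relation may be differentiated. Hence the metric $G=D\varphi^TD\varphi$ is $I+O(|u|^2)$, and the volume density $J=\sqrt{\det G}$ is $1+O(|u|^2)$. The coordinate formula $\Delta=J^{-1}\sum_{i,j}\partial_i\big(J\,(G^{-1})_{ij}\,\partial_j\big)$ therefore reduces to $\Delta_0$ at $u=0$. Set $\omega(x)=\Delta_0J(0)$. As $J(0)=1$ and $DJ(0)=0$, every $F\in C^2(\M)$ satisfies
\begin{equation}\label{eq:lap}
\Delta_0\big[J\cdot(F\circ\varphi)\big](0)=\omega(x)F(x)+\Delta F(x).
\end{equation}

\paragraph{Step 2: the symmetric kernel.}
We show that for $F\in C^2(\M)$,
\begin{equation}\label{eq:sym}
\int_\M h_\epsilon(x,y)F(y)\,dy
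=m_0F(x)+\epsilon\,\frac{m_2}{2}\big(\omega F+\Delta F\big)(x)+o(\epsilon).
\end{equation}
For fixed $\eta>0$ and $|y-x|\ge\eta$, condition \ref{it:tail} gives
\begin{equation}\label{eq:tail}
h_\epsilon(x,y)\le\epsilon\,\eta^{-d-2}\sup_{s\ge\eta^2/\epsilon}s^{1+d/2}h(s)=o(\epsilon).
\end{equation}
So \eqref{eq:sym} holds when $F$ vanishes near $x$. Using a fixed smooth cutoff, we may therefore assume that $F$ has compact support in the chart. Then $\Phi=J\cdot(F\circ\varphi)$, extended by zero, belongs to $C^2_c(\RR^d)$. Because $|\varphi(u)|=|u|$, the substitution $y=\varphi(\sqrt\epsilon\,w)$ gives exactly
\begin{equation}\label{eq:exact}
\int_\M h_\epsilon(x,y)F(y)\,dy=\int_{\RR^d}h(|w|^2)\,\Phi(\sqrt\epsilon\,w)\,dw .
\end{equation}
By Taylor's formula,
\[
\frac{\Phi(\sqrt\epsilon\,w)-\Phi(0)-\sqrt\epsilon\,D\Phi(0)w}{\epsilon}
\;\longrightarrow\;\tfrac12\,w^TD^2\Phi(0)\,w ,
\]
and the left side is at most $\frac12|w|^2\sup\|D^2\Phi\|$ in absolute value. By symmetry, the integrals of $1$, $w_i$ and $w_iw_j$ against $h(|w|^2)\,dw$ are $m_0$, $0$ and $m_2\delta_{ij}$. Condition \ref{it:moment} and dominated convergence now show that \eqref{eq:exact} equals
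\[
m_0\Phi(0)+\epsilon\,\frac{m_2}{2}\,\Delta_0\Phi(0)+o(\epsilon).
\]
By \eqref{eq:lap}, this is \eqref{eq:sym}.

\paragraph{Step 3: the vector field.}
Put $b(y)=\frac12\rf(x,y)\cdot(y-x)$ and $F=(1+b)f\in C^2(\M)$, so that $k_\epsilon(x,y)f(y)=h_\epsilon(x,y)F(y)$. At $y=x$, the factor $y-x$ has value $0$, partial derivatives $e_i$ and Laplacian $H$. The product rule gives, at $x$,
\[
b=0,\qquad \partial_ib=\tfrac12\,\rf\cdot e_i,\qquad
\Delta b=\nabla\cdot\rf+\tfrac12\,\rf\cdot H=\nabla\cdot\rf+c .
\]
Hence $F(x)=f(x)$ and, again at $x$,
\[
\Delta F=\Delta f+2\nabla b\cdot\nabla f+f\Delta b
=\Delta f+\rf\cdot\nabla f+f\,\nabla\cdot\rf+cf .
\]
With this $F$, equation \eqref{eq:sym} is Theorem \ref{thm:main}. \qed

\section{Proof of Proposition \ref{prop:extra}}
\label{app:extra}

\paragraph{Uniformity.}
For $x$ near a given $x_0$, choose the rigid motion above to depend smoothly on $x$, by Gram--Schmidt. Apply the inverse function theorem to $(x,y)\mapsto(x,v)$ and then to $(x,v)\mapsto(x,u)$. This shows that $(x,y)\mapsto(x,u)$ is a diffeomorphism near $(x_0,x_0)$. So there are a compact neighborhood $K$ of $x_0$ and an $\eta>0$ such that, for $x\in K$, the map $\varphi_x$ parametrizes $\{y\in\M:|y-x|<3\eta\}$ by $\{|u|<3\eta\}$, smoothly in $(x,u)$.

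In Step 2, take $F$ as in Step 3 and use the cutoff $\chi(|y-x|)$, where $\chi$ is smooth, equals $1$ on $[0,\eta]$ and vanishes beyond $2\eta$. Since $F$ is bounded uniformly in $x$, the discarded part is uniformly $o(\epsilon)$ by \eqref{eq:tail}. The function $(x,u)\mapsto D^2\Phi_x(u)$ is continuous with compact support in $K\times\RR^d$, so it has a bounded modulus of continuity $\mu$. The Taylor error in \eqref{eq:exact} is then at most
\[
\frac{\epsilon}{2}\int_{\RR^d}h(|w|^2)\,|w|^2\,\mu(\sqrt\epsilon\,|w|)\,dw=o(\epsilon),
\]
independently of $x\in K$. Finitely many sets $K$ cover $\M$.

\paragraph{The value of $\omega$.}
In the notation of Step 1, $B=D^2\gamma(0)$ and $H=\Delta_0\varphi(0)=\sum_iB(e_i,e_i)$, where we identify $\RR^{N-d}$ with the normal space. Since $A(v)=\frac12B(v,\cdot)+O(|v|^2)$, formula \eqref{eq:u} gives
\[
u_i=v_i+\tfrac18\,B(v,e_i)\cdot B(v,v)+O(|v|^4).
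\]
Let $q(v)=\sum_i|B(v,e_i)|^2$. From $\det(I+E)=1+\operatorname{tr}E+O(\|E\|^2)$ we get
\begin{align*}
\sqrt{\det(I+D\gamma^TD\gamma)}&=1+\tfrac12\,q(v)+O(|v|^3),\\
\det(\partial u/\partial v)&=1+\tfrac14\,q(v)+\tfrac18\,H\cdot B(v,v)+O(|v|^3).
\end{align*}
The first line is the volume density in the coordinates $v$. Dividing it by the second,
\[
J(u)=1+\tfrac14\,q(u)-\tfrac18\,H\cdot B(u,u)+O(|u|^3).
\]
Finally, $\Delta_0q=2|B|^2$ and $\Delta_0[B(u,u)]=2H$, so $\omega=\Delta_0J(0)=\frac12|B|^2-\frac14|H|^2$. \qed

\end{document}
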